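# When Does the Set of k-mers of Random Sequences Determine Their Multiplicities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $k$-mers records which substrings occur in a collection of sequences, but not how often. We ask when the multiplicities can nevertheless be deduced. We consider $m=n^\alpha$ independent, uniformly random binary sequences of length $n$, with $m$ and $n$ known, and observe the union of their sets of substrings of length $k=\beta\log n$. For every $\alpha\ge 0$, we show that there is a sharp threshold at
$$\beta^*(\alpha)=\max\left\{\tfrac65(\alpha+1),\ \min(2\alpha+1,\alpha+2),\ \tfrac32\alpha+1\right\}.$$
Above it, with probability tending to one, all multiplicities are determined and can be computed in polynomial time. Below it, with probability tending to one, they are not determined. In particular, the multiplicities in a single random sequence become determined at $k=\frac65\log n$, although reconstructing the sequence requires $k\approx 2\log n$.

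## I. Introduction

Reconstruction from substrings is studied under two observation models. In one, we are told how many times each $k$-mer occurs. In the other, we only learn whether it occurs, as in sequencing by hybridization or when reads are stored as an unweighted de Bruijn graph. The two models agree when there are no repeats. Once repeats are common, it is not clear whether discarding the counts loses anything.

Levick and Shomorony [1] studied the second model for $m=n^\alpha$ random sources of length $n$, with $k=\beta\log n$. They proved that reconstruction is feasible if $\beta>\max(2\alpha+1,\alpha+2)$ and infeasible if $\beta<\max(2\alpha+1,\alpha+\frac32)$. One step of their proof [1, Lemma 2] shows that, in the first of these regions, the de Bruijn graph determines how many times each node is traversed.

We treat that step as a problem in its own right: for which $(\alpha,\beta)$ does the set of $k$-mers determine the multiplicities? For uniform binary sources of known number and length, we find the exact boundary. It has four linear pieces, listed in Table I.

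**Table I.** The threshold and the ambiguity that appears just below it.

| Range | $\beta^*(\alpha)$ | What happens just below |
|---|---|---|
| $0\le\alpha\le\frac14$ | $\frac65(\alpha+1)$ | A word repeated six times can be traversed with two different sets of counts. |
| $\frac14\le\alpha\le1$ | $2\alpha+1$ | Some sources end inside others, and a symbol can be moved between two such sources. |
| $1\le\alpha\le2$ | $\alpha+2$ | Such hidden ends are already present, and the known length no longer locates them. |
| $\alpha\ge2$ | $\frac32\alpha+1$ | A source with both ends hidden can slide along the graph. |

The threshold is strictly below the sufficient condition of [1] for every $\alpha\ne1$. For $\alpha<\frac12$ and for $\alpha>1$ it is also strictly below the infeasibility bound of [1]. So there are parameters for which reconstruction is infeasible, yet every count can be recovered exactly. Above the threshold, the two observation models admit the same solutions with high probability.

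**Related work:** The threshold $k=2\log n$ for reconstructing one random sequence is classical [2], [3]. Multiple sequences with the multiplicities given were studied for random sources in [4] and for coded sources in [5].

Inferring multiplicities from flow conservation is a standard idea in genome assembly [6]–[8], and statistical methods also use read coverage [9]. The minimum-flow decoder of Section III comes from this literature. What is new here is the analysis of when it is exactly right, and of when no decoder can be certain. We are not aware of an earlier threshold for this question, even for one sequence.

Our outer bound uses random subproducts of group elements, which go back to Erdős and Rényi [10]. It also uses the principle that small entropy increments force approximate invariance, familiar from random walks on groups [11].

## II. Problem Setting and Main Results

Fix $\alpha\ge0$ and $\beta>0$, and let $m=\lceil n^\alpha\rceil$ and $k=\lceil\beta\log n\rceil$, with logarithms in base 2. The sources $\mathcal X=(\mathbf x_1,\dots,\mathbf x_m)$ are independent and uniform on $\{0,1\}^n$. As in [1], we write $\mathbf x_i(a)$ for the $a$th $k$-mer of $\mathbf x_i$, where $1\le a\le n'=n-k+1$. We observe the set $\mathcal Y=\mathcal Y(\mathcal X)$ of all $(k+1)$-mers of the sources.

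The de Bruijn graph $G$ has one directed edge for each word in $\mathcal Y$, leading from its length-$k$ prefix to its length-$k$ suffix. Connectivity always refers to the underlying undirected graph. The *multiplicity* $\mu$ of a node or an edge is its number of occurrences in $\mathcal X$.

**Definition 1.** A *solution* is an $m$-tuple $\tilde{\mathcal X}$ of length-$n$ binary sequences with $\mathcal Y(\tilde{\mathcal X})=\mathcal Y$. Its multiplicities are denoted by $\tilde\mu$. We say that $\mathcal Y$ *determines the multiplicities* if $\tilde\mu=\mu$ on all nodes and edges for every solution.

We write w.h.p. for "with probability tending to 1 as $n\to\infty$", and we always take $n$ large.

**Theorem 1.** *Let $\beta^*(\alpha)=\max\{\frac65(\alpha+1),\min(2\alpha+1,\alpha+2),\frac32\alpha+1\}$.*

- *If $\beta>\beta^*(\alpha)$, then w.h.p. $\mathcal Y$ determines the multiplicities, and they can be computed from $\mathcal Y$, $m$ and $n$ in time polynomial in $n$.*
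- *If $\beta<\beta^*(\alpha)$, then w.h.p. there is a solution whose node multiplicities and edge multiplicities both differ from those of $\mathcal X$.*

The threshold is thus the same for node multiplicities, as considered in [1], and for edge multiplicities. The degree of the polynomial may depend on $\alpha$ and $\beta$.

Section III treats the region where a minimum flow gives the answer. Section IV completes the proof of the first part of Theorem 1, and Section V proves the second part. Throughout, we write
$$N=mn,\qquad p=N2^{-k}=\Theta(n^{\alpha+1-\beta}).$$

## III. Flow-Decodable Region

A *position* is a pair $(i,a)$, and its *window* is the interval of $k$ symbols occupied by $\mathbf x_i(a)$. A *match* is a pair of distinct positions that carry the same $k$-mer. The *offset* of a match from $(i,a)$ to $(j,b)$ is $b-a$.

Prescribing a match imposes $k$ homogeneous linear equations over $\mathbb F_2$. A system of such equations of rank $r$ holds with probability $2^{-r}$. Part (b) of the next lemma extends the two-sequence calculation in [1, Appendix A].

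**Lemma 1.** *Let $I_1,\dots,I_r$ be disjoint intervals of symbols in the sources, with $r\ge1$.*

*(a) If $r-1$ prescribed matches join the intervals in a tree, they have rank $(r-1)k$.*

*(b) If $r$ prescribed matches lead from $I_1$ to $I_2$, ..., and from $I_r$ to $I_1$, and the sum $\Delta$ of their offsets is nonzero, they have rank $rk$.*

*Proof:* In (a), add the matches from the root outwards. Each one involves $k$ new symbols.

In (b), regard each binary equation as an arc between two symbols, directed as its match is. Every symbol has in-degree and out-degree at most one, so any cycle of arcs is a directed cycle. A directed cycle goes around the intervals $j\ge1$ times and changes the symbol index by $j\Delta\ne0$, which is impossible. So the arcs form a forest, and the equations are independent. ∎

A *pattern of order $s$* consists of $s$ disjoint intervals of at most $k^3$ symbols each, together with at most ten equalities between substrings of these intervals. Its rank is the rank of the resulting binary system. Define the event
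$$\mathcal A=\{\text{some pattern of order } s\le6 \text{ and rank at least }\min(s,5)\,k\text{ holds}\}.$$
There are at most $N^sk^{O(1)}$ patterns of order $s$, so
$$\Pr(\mathcal A)\le k^{O(1)}\left(p+p^2+\dots+p^5+Np^5\right).\tag{1}$$
This tends to zero if $\beta>\frac65(\alpha+1)$.

A *level function* on a subgraph of $G$ assigns integers to its nodes so that the level increases by one along each of its edges. The following lemma is proved in Appendix A.

**Lemma 2.** *Suppose $\bar{\mathcal A}$ holds, and let $\Gamma$ be a connected subgraph of $G$ with at most $2k$ edges.*

*(a) $\Gamma$ has a level function, and the edges of $\Gamma$ leaving any one level have total multiplicity at most 5.*

*(b) The edges of $\Gamma$ satisfy $\sum_{e\in\Gamma}(\mu(e)-1)<k$.*

For a function $f$ on the edges, let $\partial f(v)$ be its sum over the edges leaving $v$ minus its sum over the edges entering $v$.

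**Lemma 3.** *Suppose $\bar{\mathcal A}$ holds. Among all $f:\mathcal Y\to\{1,2,\dots\}$ with $\partial f=\partial\mu$, the sum $\sum_ef(e)$ is minimized by $f=\mu$ and by no other function.*

*Proof:* Suppose that $f\ne\mu$ satisfies these constraints and $\sum_ef(e)\le\sum_e\mu(e)$. The circulation $f-\mu$ is a sum of unit flows around simple cycles, which traverse edges with $f>\mu$ forward and edges with $f<\mu$ backward. Every backward edge has $\mu\ge2$. In one of these cycles, at least half of the edges are backward.

If this cycle has at least $2k$ edges, then by averaging some $2k$ consecutive edges include at least $k$ backward ones. This contradicts Lemma 2(b).

Otherwise, Lemma 2(a) applies to the whole cycle. Between two consecutive levels, the cycle has equally many forward and backward edges. Two of each would have total multiplicity at least $1+1+2+2=6$, so there is at most one of each. The cycle therefore consists of two distinct directed paths with the same first node, the same last node and the same length, which is less than $k$. This is impossible, because a word of length at most $2k$ is determined by its length and its first and last $k$-mers. ∎

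Call $(i,1)$ the *start* and $(i,n')$ the *end* of $\mathbf x_i$. We use the same words for the nodes they carry. The value $\partial\mu(v)$ is the number of starts at $v$ minus the number of ends at $v$. The multiplicity of $v$ is its outflow plus the number of ends at $v$. Every solution has total edge multiplicity $m(n-k)$, so Lemma 3 gives the following.

**Corollary 1.** *Given $\bar{\mathcal A}$, every solution with the same multisets of start nodes and end nodes as $\mathcal X$ has $\tilde\mu=\mu$.*

An endpoint is *hidden* if it belongs to a match, and *exposed* otherwise. An exposed start is a node of in-degree zero, so it is a start in every solution. Likewise, an exposed end is an end in every solution.

By Lemma 1, the probability that some endpoint is hidden is at most $2mp$, which vanishes if $\beta>2\alpha+1$. Hence, for
$$\beta>\max\left(\tfrac65(\alpha+1),\,2\alpha+1\right),$$
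the set $\mathcal Y$ determines the multiplicities w.h.p. To compute them, read $\partial\mu$ from the nodes of in-degree or out-degree zero, and solve the minimum-cost flow problem of Lemma 3. This proves the first part of Theorem 1 for $\alpha\le1$.

## IV. Inner Bound to the Multiplicity Region

For $\alpha>1$ we have $\beta^*(\alpha)=\max(\alpha+2,\frac32\alpha+1)$, and many endpoints may be hidden above the threshold. We locate them using the known length $n$.

**Lemma 4.** *If $\beta>\max(\alpha+2,\frac32\alpha+1)$, then w.h.p. every solution has the same multisets of start nodes and end nodes as $\mathcal X$.*

*Proof:* Let $\lambda=np=mn^22^{-k}$. By assumption, $\lambda$ and $mp^2$ are both at most $n^{-\epsilon}$ for some $\epsilon>0$. Fix a constant $K\ge3$ with $m\lambda^K\to0$. Two sources lie in the same component of $G$ exactly when a chain of matches joins them. Consider the following events.

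- $\mathcal B_1$: some component contains more than $K$ sources.
- $\mathcal B_2$: some cycle of matches through $r$ distinct sources, $1\le r\le K$, has nonzero total offset.
- $\mathcal B_3$: two sources have two matches with equal offsets and disjoint windows.
- $\mathcal B_4$: an endpoint of $\mathbf x_i$ matches a position of $\mathbf x_j$, $j\neq i$, and a third source matches $\mathbf x_i$ or $\mathbf x_j$ within distance $k^2$ of one of these two positions.
- $\mathcal B_5$: some component with at least three sources has two hidden endpoints.

By Lemma 1 and the union bound, the first four events have probabilities $O(m\lambda^K)$, $O(\lambda)$, $O(\lambda^2)$ and $O(k^2mp^2)$. Suppose none of them occurs. Then every component has a level function, each source visits a level at most once, and the nodes shared by two given sources lie within $k$ consecutive levels.

To bound $\mathcal B_5$, choose a match for each of the two hidden endpoints.

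- If the two matches join different pairs of sources, extend them to a spanning tree on the $c$ sources of the component, where $3\le c\le K$. Two positions in this tree are restricted to be endpoints. The expected number of such trees is
$$O\big(m^cn^{2(c-1)-2}2^{-(c-1)k}\big)=O(mp^2\lambda^{c-3}).$$
- If they join the same pair, the two endpoints are fewer than $k$ levels apart, so they belong to different sources. Thus an endpoint of one source matches a position within distance $k$ of an endpoint of the other. In addition, a third source matches one of the two. The expected number of such configurations is $O(m^2k2^{-k}\lambda)=O(kmp^2)$.

So w.h.p. none of $\mathcal B_1,\dots,\mathcal B_5$ occurs, and we assume this from now on.

Fix a solution $\tilde{\mathcal X}$. A component with $c$ sources has $\sum_e(\mu(e)-1)\le K^2k$. It therefore has more than $(c-1)(n-k)$ edges and contains at least $c$ sequences of $\tilde{\mathcal X}$. Both tuples have $m$ sequences, so it contains exactly $c$. Since $\tilde\mu\ge1$, it follows that on each component
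$$\sum_e|\tilde\mu(e)-\mu(e)|\le 2K^2k<k^2.\tag{2}$$
If all endpoints in a component are exposed, there is nothing to prove for it. This covers $c=1$, and two cases remain.

*Case $c=2$.* Let $t_1,t_2$ be the levels of the two starts. Hidden endpoints are shared nodes, so they lie within $k$ consecutive levels, and each source has an exposed endpoint. An exposed endpoint of the $i$th source forces $\tilde{\mathcal X}$ to have a sequence starting at level $t_i$.

If $t_1\ne t_2$, the start levels of $\tilde{\mathcal X}$ are therefore $t_1,t_2$. If $t_1=t_2$, then both starts or both ends are exposed, and the same conclusion holds. The end levels then agree as well. A hidden endpoint lies on both sources, so it is the only node on its level. Hence all endpoints agree.

*Case $c\ge3$.* There is exactly one hidden endpoint. By symmetry, assume it is the start $u$ of $\mathbf x_i$, and that $u$ also lies on $\mathbf x_j$. The solution has the same $c$ ends and the same $c-1$ other starts. Comparing sums of levels shows that its remaining start $\tilde u$ has the same level as $u$.

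Suppose $\tilde u\ne u$. Then $\tilde u$ lies on neither $\mathbf x_i$ nor $\mathbf x_j$. On this component $\partial(\tilde\mu-\mu)$ equals $1$ at $\tilde u$, $-1$ at $u$ and zero elsewhere. So an undirected path of edges with $\tilde\mu\ne\mu$ joins $u$ to $\tilde u$, and by (2) its length is less than $k^2$. The first edge on which this path leaves the nodes of $\mathbf x_i$ and $\mathbf x_j$ belongs to a third source. This gives $\mathcal B_4$, a contradiction. ∎

Since $\beta^*(\alpha)\ge\frac65(\alpha+1)$, we can combine Lemma 4 with (1) and Corollary 1. It follows that $\mathcal Y$ determines the multiplicities w.h.p. for $\alpha>1$ and $\beta>\beta^*(\alpha)$.

To compute them, it suffices to find any solution. The windows shared by two sources overlap and have a common offset, so the shared nodes form a single directed path. Each component thus has at most $K^2$ nodes of out-degree two. Having a level function, it has at most $2^{K^2}$ directed paths of length $n-k$ from each node. A component with $E$ edges contains $c=\lceil E/(n-k)\rceil\le K$ sources. Trying all $c$-tuples of such paths finds one that covers its edges in polynomial time. This completes the first part of Theorem 1.

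## V. Outer Bound to the Multiplicity Region

We give three ways to change the multiplicities without changing $\mathcal Y$. Two of them leave one sequence too long and another too short, so we first show how to repair the lengths.

Suppose that $\mathbf y_i=\mathbf{uvs}$ and $\mathbf y_j=\mathbf u'\mathbf{vs}'$, where $i\ne j$ and $|\mathbf v|=k$. A *prefix swap* replaces them by $\mathbf y_i=\mathbf u'\mathbf{vs}$ and $\mathbf y_j=\mathbf{uvs}'$. It preserves all node and edge multiplicities, and it still does so if arbitrary suffixes are appended to the strings. Let $M=\lfloor m/2\rfloor$.

**Lemma 5.** *Let $\alpha>0$ and $\alpha+1\le\beta<\alpha+2$, and let $\mathbf y_1,\dots,\mathbf y_M$ be independent uniform strings of length $\lfloor n/2\rfloor$. Fix $i\ne j$ and an integer $d$ with $|d|\le n/k^8$. With probability $1-o(1)$, uniformly in $i,j,d$, some sequence of prefix swaps changes the length of $\mathbf y_i$ by $d$, changes that of $\mathbf y_j$ by $-d$, and leaves all other lengths unchanged.*

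The proof is in Appendix B. For $\beta>2$ the two given strings typically share no $k$-mer, so the repair has to pass through other strings.

We also use an occupancy estimate. Draw $Q=n^{\alpha+1-o(1)}$ independent uniform words of length $h=k+O(1)$. Each word is drawn with probability at least $\frac12\min(Q2^{-h},1)$, and these events are pairwise negatively correlated. Fix a set that contains a constant fraction of all words. By Chebyshev's inequality, w.h.p. the fraction of this set that is drawn is at least
$$\theta=n^{-\max(\beta-\alpha-1,\,0)-o(1)}.\tag{3}$$
Note that $\theta2^k\to\infty$.

When $\alpha>0$, cut $\mathbf x_{M+1},\dots,\mathbf x_m$ into disjoint blocks of length $k+1$, and let $Z\subseteq\mathcal Y$ be the set of words obtained. By (3), w.h.p. $Z$ contains at least a fraction $\theta$ of the words ending in 0, and of those ending in 1. We condition on these sources and never modify them.

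**Sliding a source.** Let $\alpha>0$ and $\beta<\frac32\alpha+1$. For $i\le M$, let $e$ be the first $(k+1)$-mer of $\mathbf x_i$, and let $e'$ be $\mathbf x_i(n')$ followed by 0. These words are independent. With probability at least $\theta^2/2$, both lie in $Z$, they are distinct, and the first node of $e$ differs from the last node of $e'$. Indeed, the last two conditions exclude at most three values of $e'$.

Since $M\theta^2\to\infty$, w.h.p. this happens for some $i$. Delete the first symbol of that source and append a 0. The result is a solution, and its node and edge multiplicities both differ from those of $\mathcal X$.

This settles $\beta\le\alpha+1$ for $\alpha>0$. From now on, we assume $\beta>\alpha+1$ whenever $\alpha>0$.

**Moving a symbol.** Let $\alpha>0$ and $\beta<\min(2\alpha+1,\alpha+2)$, so that $M\theta\to\infty$. W.h.p. there is an $i\le M/2$ such that the last $(k+1)$-mer of $\mathbf x_i$ lies in $Z$ and ends in 1. W.h.p. there is also a $j$ with $M/2<j\le M$ such that $\mathbf x_j(n')$ followed by 0 lies in $Z$.

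Delete the last symbol of $\mathbf x_i$ and append a 0 to $\mathbf x_j$. This preserves $\mathcal Y$. It removes one occurrence of a node and of an edge ending in 1, and adds one of each ending in 0.

The indices $i,j$ can be chosen independently of the first halves of $\mathbf x_1,\dots,\mathbf x_M$. By Lemma 5 with $d=1$, w.h.p. prefix swaps in these halves restore every length to $n$. This gives the required solution.

**Rewiring a sixfold repeat.** Let $0\le\alpha\le\frac14$ and $\beta<\frac65(\alpha+1)$. We form six groups of $n^{\alpha+1-o(1)}$ blocks of length $k+2$, all disjoint. If $\alpha=0$, we take them from the single source. If $\alpha>0$, we split $\mathbf x_1,\dots,\mathbf x_M$ into six nearly equal groups and cut the last $\lfloor n/k^8\rfloor$ symbols of each source into blocks.

We look for a word $\mathbf w\in\{0,1\}^{k-2}$ such that the six groups contain, respectively, the blocks
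$$00\mathbf w00,\quad 00\mathbf w00,\quad 11\mathbf w11,\quad 11\mathbf w11,\quad 00\mathbf w11,\quad 11\mathbf w00.$$
Let $S_r$ be the set of words $\mathbf w$ that work for group $r$. By (3), w.h.p. each $S_r$ has density at least $\theta$. Given their sizes, the $S_r$ are independent uniform subsets. The size of their intersection then has variance at most its mean, and its mean is at least $2^{k-2}\theta^6\to\infty$. So a suitable $\mathbf w$ exists w.h.p.

Define $f$ from $\mu$ by removing the edges of one copy each of $00\mathbf w00$ and $11\mathbf w11$, and adding those of one copy each of $00\mathbf w11$ and $11\mathbf w00$. Because of the other four blocks, the support of $f$ is exactly $\mathcal Y$. Moreover, $\partial f=\partial\mu$, the total is unchanged, and the outflow of the node $0\mathbf w0$ has dropped by one. It remains to realize $f$ by a solution with the same endpoints.

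If $\alpha=0$, then $G$ is connected. By Euler's theorem, some walk from $\mathbf x_1(1)$ to $\mathbf x_1(n')$ uses each edge $e$ exactly $f(e)$ times. It spells the required sequence.

If $\alpha>0$, the removed copies lie in two distinct sources. Make the replacement
$$\mathbf u\,00\mathbf w00\,\mathbf s,\quad \mathbf u'\,11\mathbf w11\,\mathbf s'\quad\longrightarrow\quad \mathbf u\,00\mathbf w11\,\mathbf s',\quad \mathbf u'\,11\mathbf w00\,\mathbf s.$$
The edge multiplicities become $f$. The two lengths change by opposite amounts, of size at most $n/k^8$. All choices so far are independent of the first halves of $\mathbf x_1,\dots,\mathbf x_M$, and $\beta<\alpha+2$. So Lemma 5 restores the lengths w.h.p.

The three constructions cover every $\beta<\beta^*(\alpha)$, which completes the proof of Theorem 1.

## VI. Concluding Remarks

For uniform binary sources of known number and length, we have found where a set of $k$-mers stops determining its multiplicities. We have not treated the boundary $\beta=\beta^*(\alpha)$ itself.

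Three of the four pieces of the threshold are caused by hidden endpoints. By Lemma 3, if the first and last $k$-mers are stored along with the set, a minimum flow recovers all counts w.h.p. whenever $\beta>\frac65(\alpha+1)$, for every $\alpha$.

Several questions remain. Lemma 5 is not constructive, and we do not know whether its swaps can be found efficiently. It would also be interesting to find the threshold for nonuniform sources, and for counters that saturate at a fixed value larger than one.

## References

[1] K. Levick and I. Shomorony, "Fundamental limits of multiple sequence reconstruction from substrings," arXiv:2305.05820, 2023.

[2] M. Dyer, A. Frieze, and S. Suen, "The probability of unique solutions of sequencing by hybridization," *J. Comput. Biol.*, vol. 1, 1994.

[3] R. Arratia, D. Martin, G. Reinert, and M. S. Waterman, "Poisson process approximation for sequence repeats, and sequencing by hybridization," *J. Comput. Biol.*, vol. 3, 1996.

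[4] M. Herring, "A probabilistic analysis of shotgun sequencing for metagenomics," arXiv:2201.05029, 2022.

[5] Y. Yehezkeally, S. Marcovich, and E. Yaakobi, "Multi-strand reconstruction from substrings," arXiv:2108.11725, 2021.

[6] P. A. Pevzner and H. Tang, "Fragment assembly with double-barreled data," *Bioinformatics*, vol. 17, suppl. 1, 2001.

[7] E. W. Myers, "The fragment assembly string graph," *Bioinformatics*, vol. 21, suppl. 2, 2005.

[8] P. Medvedev, K. Georgiou, G. Myers, and M. Brudno, "Computability of models for sequence assembly," in *Proc. WABI*, 2007.

[9] A. Steyaert, P. Audenaert, and J. Fostier, "Accurate determination of node and arc multiplicities in de Bruijn graphs using conditional random fields," *BMC Bioinformatics*, vol. 21, art. 402, 2020.

[10] P. Erdős and A. Rényi, "Probabilistic methods in group theory," *J. Analyse Math.*, vol. 14, 1965.

[11] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

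## Appendix A: Proof of Lemma 2

Given $\bar{\mathcal A}$, no interval of at most $k^3$ symbols contains the same $k$-mer twice. By Lemma 1(b), that would be a pattern of order 1 and rank $k$. The occurrences of a node therefore have disjoint windows. There are at most five of them, since six would form a pattern of order 6 and rank $5k$.

Let $P$ be the set of positions that carry a node of $\Gamma$, so $|P|\le5(2k+1)$. Link two positions of $P$ if their windows intersect, and call the resulting connected classes *strands*. The windows of a strand cover an interval of at most $k|P|\le k^3$ symbols. Different strands cover disjoint intervals, and a strand visits each node at most once.

Each occurrence of an edge of $\Gamma$ consists of two consecutive positions in one strand. Since $\Gamma$ is connected, the matches within $P$ connect all the strands. A tree of matches on six strands would have rank $5k$ by Lemma 1(a). Hence the number $s$ of strands is at most 5.

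*Part (a).* By Lemma 1(b) and $\bar{\mathcal A}$, every cycle of matches through distinct strands has total offset zero. We can therefore add a constant to the indices in each strand so that matched positions of $P$ get equal indices. These shifted indices define a level function on $\Gamma$.

Distinct occurrences of edges leaving a level begin at distinct positions of $P$ on that level. Each strand has at most one such position, so the total multiplicity is at most $s\le5$.

*Part (b).* Two strands cannot match at two levels that are $k$ or more apart, since this would be a pattern of order 2 and rank $2k$. The windows of all matches between two strands thus overlap, and these matches amount to a single equality of substrings. Together, all matches within $P$ form a pattern of order $s$ with at most $\binom52=10$ equalities. By $\bar{\mathcal A}$, its rank is less than $sk$.

Order the strands so that each one after the first matches an earlier one. For $r\ge2$, let $t_r\ge1$ be the number of positions of strand $r$ whose node is visited by an earlier strand. Their windows cover at least $k+t_r-1$ symbols, and each of these symbols is equated with a symbol of an earlier strand. The rank is therefore at least $(s-1)k+\sum_{r\ge2}(t_r-1)$, which gives
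$$\sum_{r\ge2}(t_r-1)<k.$$

If strand $r$ traverses an edge of $\Gamma$ that an earlier strand also traverses, it does so at two consecutive positions among these $t_r$. There are at most $t_r-1$ such pairs. Hence $\sum_{e\in\Gamma}(\mu(e)-1)\le\sum_{r\ge2}(t_r-1)<k$. ∎

## Appendix B: Proof of Lemma 5

We describe swaps as affine maps, use entropy to find the desired length change in an idealized sequence of random maps, and then realize those maps by matches in the strings. Set
$$T=k^3,\qquad s=\lfloor M/k\rfloor,\qquad L=Ts,\qquad \ell=\lfloor n/k^7\rfloor.$$
Write $\mathbf 1_i$ for the $i$th unit vector of $\mathbb Z^M$, and $\|\nu-\nu'\|$ for the total variation distance between two distributions.

**Step 1: Swaps as affine maps.** For $i\ne j$ and $\delta\in\mathbb Z$, let $R_{i,j,\delta}$ be the involution of $\mathbb Z^M$ that replaces $(h_i,h_j)$ by $(h_j+\delta,h_i-\delta)$ and fixes the other coordinates. Then
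$$R_{i,j,\delta+d}\,R_{i,j,\delta}(h)=h+d(\mathbf 1_i-\mathbf 1_j).\tag{4}$$
A *subproduct* of maps $\rho_1,\dots,\rho_t$ is a composition $\rho_t^{\xi_t}\cdots\rho_1^{\xi_1}$ with $\xi_1,\dots,\xi_t\in\{0,1\}$.

Consider a list of matches between distinct strings, whose positions on each string appear in increasing order. A prefix swap leaves both strings intact from the matched $k$-mer onwards. So we can swap at any subset of these matches, in the order of the list.

Let $h_i$ be the change so far in the length of string $i$. A match between the original positions $(i,a)$ and $(j,b)$ now sits at indices $a+h_i$ and $b+h_j$. Swapping there replaces $h$ by $R_{i,j,b-a}(h)$. Thus the image of $0$ under any subproduct of the maps of the list is an achievable vector of length changes.

**Step 2: An idealized sequence.** Divide the steps $1,\dots,L$ into $T$ independent rounds of $s$ steps. In each round, choose a uniformly random list of $s$ disjoint ordered pairs $(i_t,j_t)$ from $\{1,\dots,M\}$. Independently, choose all $a_t$ and $b_t$ i.i.d. uniform on $\{1,\dots,\ell-k+1\}$. We call these variables the *data*. Put $\delta_t=b_t-a_t$ and $\sigma_t=R_{i_t,j_t,\delta_t}$.

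Let $\xi_1,\dots,\xi_L$ be independent fair bits, and let $\gamma_t=\sigma_t^{\xi_t}\cdots\sigma_1^{\xi_1}$. Let $\nu_t$ be the distribution of $\gamma_t(0)$ given the data. Then $\nu_t=\frac12(\nu_{t-1}+\sigma_t\nu_{t-1})$, and the two terms have equal entropy. Measuring entropy in nats, Pinsker's inequality gives
$$H(\nu_t)-H(\nu_{t-1})=\tfrac12D(\nu_{t-1}\,\|\,\nu_t)+\tfrac12D(\sigma_t\nu_{t-1}\,\|\,\nu_t)\ge\tfrac12\|\nu_{t-1}-\sigma_t\nu_{t-1}\|^2.$$

One round increases the largest absolute coordinate by at most $\ell$. So $\gamma_t(0)\in[-T\ell,T\ell]^M$ for all $t$, and $H(\nu_L)\le M\ln n$. Summing the increments, we find a deterministic step $t$ with
$$\mathbb E\|\nu_{t-1}-\sigma_t\nu_{t-1}\|^2\le\frac{2M\ln n}{L}=O(1/k).$$

Fix this $t$. The offset $\delta_t$ is independent of $(\nu_{t-1},i_t,j_t)$. Shifting it by $d$ changes its distribution by at most $|d|/(\ell-k+1)=O(1/k)$ in total variation. So $\sigma'=R_{i_t,j_t,\delta_t+d}$ also satisfies $\mathbb E\|\nu_{t-1}-\sigma'\nu_{t-1}\|=o(1)$. Since $\sigma'$ is a bijection, the triangle inequality gives
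$$\mathbb E\|\nu_{t-1}-\sigma'\sigma_t\nu_{t-1}\|=o(1).$$

By (4), w.h.p. the point $\gamma_{t-1}(0)+d(\mathbf 1_{i_t}-\mathbf 1_{j_t})$ lies in the support of $\nu_{t-1}$. That is, some subproduct $\gamma'$ of $\sigma_1,\dots,\sigma_{t-1}$ satisfies
$$\gamma'(0)=\gamma_{t-1}(0)+d(\mathbf 1_{i_t}-\mathbf 1_{j_t}).\tag{5}$$

**Step 3: Moving the base point to zero.** Define $\rho_r=\gamma_{r-1}^{-1}\sigma_r\gamma_{r-1}$. If $\gamma'_r$ is the subproduct of $\sigma_1,\dots,\sigma_r$ with bits $\xi'_1,\dots,\xi'_r$, then
$$\gamma_r^{-1}\gamma'_r=\rho_r^{\,\xi_r\oplus\xi'_r}\,\gamma_{r-1}^{-1}\gamma'_{r-1}.$$
By induction, $\gamma_{t-1}^{-1}\gamma'$ is a subproduct of $\rho_1,\dots,\rho_{t-1}$.

Each $\gamma_r$ has the form $(\gamma_rh)_i=h_{\pi_r(i)}+z_r(i)$, where $\pi_r$ is a permutation and $z_r=\gamma_r(0)$. Call an ordered pair $(i,j)$ *good* if some subproduct of $\rho_1,\dots,\rho_{t-1}$ sends $0$ to $d(\mathbf 1_i-\mathbf 1_j)$. Applying $\gamma_{t-1}^{-1}$ to (5) shows that w.h.p. the pair $(\pi_{t-1}(i_t),\pi_{t-1}(j_t))$ is good.

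The set of good pairs depends only on the data and bits before step $t$. Given these, the pair above is uniform among the ordered pairs that avoid a set of at most $2s$ indices. Such pairs form a fraction $1-O(1/k)$ of all pairs. Hence
$$\mathbb E[\text{fraction of pairs that are good}]=1-o(1).\tag{6}$$

**Step 4: Realizing one round.** We claim that the data of a round can be coupled with independent uniform words $\mathbf W_1,\dots,\mathbf W_M\in\{0,1\}^\ell$ so that, with probability $1-e^{-\Omega(M)}$,
$$\mathbf W_{i_r}(a_r)=\mathbf W_{j_r}(b_r)\quad\text{for every step } r\text{ of the round}.\tag{7}$$

Start with $M$ independent uniform words of length $\ell$. In each, mark $B=\lfloor\sqrt{2^k/(8M)}\rfloor$ disjoint blocks of length $k$. We have $B=\Theta(n^{(\beta-\alpha)/2})$, so the blocks fit because $\beta<\alpha+2$. Join two words if a marked block of one equals a marked block of the other, and let $\eta=B^22^{-k}\sim1/(8M)$.

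The $B^2$ possible equalities between two words are pairwise independent, so the words are joined with probability at least $\eta-\eta^2/2$. Given these two words, the probability that another word is joined to either is at most $2M\eta\le\frac14$. The expected number of isolated edges is therefore at least $(\frac3{64}-o(1))M$.

Changing one word changes the size of a maximum matching by at most one. By the bounded differences inequality, there is a matching of size at least $M/30$ with probability $1-e^{-\Omega(M)}$. Order and orient its edges, and choose a pair of equal blocks for each edge.

Now rotate each word cyclically by an independent uniform amount. Discard an edge if one of its two chosen blocks is split by the ends of its word. The edges are discarded independently, each with probability at most $2k/\ell$. So at least $s$ edges remain with probability $1-e^{-\Omega(M)}$, and we keep the first $s$. Finally, permute the words uniformly at random.

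The resulting words are still independent and uniform. Conditioned on success, the kept pairs and the positions of their blocks have exactly the distribution of the data of a round, and they satisfy (7). On failure, draw the data afresh from that distribution. This proves the claim.

**Step 5: Building the strings.** Divide the first $T(2T+1)\ell\le\lfloor n/2\rfloor$ indices into $T$ consecutive slots of length $(2T+1)\ell$, one for each round. Use independent copies of the coupling of Step 4 for the rounds, independently of the bits $\xi_r$.

For a given round, let $\pi$ and $z$ describe the map $\gamma$ at its beginning, and let its slot consist of the indices $q-T\ell+1,\dots,q+T\ell+\ell$. Write $\mathbf W_i$ into $\mathbf y_{\pi(i)}$ at the indices $q+z(i)+1,\dots,q+z(i)+\ell$. These lie in the slot because $|z(i)|\le T\ell$. Fill all remaining indices with fresh fair bits. Given the earlier rounds, the contents of each slot are uniform. So $\mathbf y_1,\dots,\mathbf y_M$ are independent uniform strings.

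Since $Te^{-\Omega(M)}\to0$, w.h.p. (7) holds in every round. Step $r$ then gives a match between the positions
$$\big(\pi(i_r),\,q+z(i_r)+a_r\big)\quad\text{and}\quad\big(\pi(j_r),\,q+z(j_r)+b_r\big).$$
The pairs in a round are disjoint, so the earlier steps of the round do not change $\pi$ or $z$ at $i_r$ or $j_r$. Direct computation therefore gives
$$\rho_r=R_{\pi(i_r),\ \pi(j_r),\ (z(j_r)+b_r)-(z(i_r)+a_r)},$$
which is exactly the map of this match. Each string takes part in at most one of these matches per slot, so Step 1 applies.

Thus, w.h.p., for every good pair $(i,j)$ the length change $d(\mathbf 1_i-\mathbf 1_j)$ is achievable by prefix swaps. By (6), the probability of the event in the lemma, averaged over all ordered pairs $(i,j)$, is $1-o(1)$ uniformly in $d$. The strings are exchangeable, so this probability is the same for every pair. ∎
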